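# Exact best-subset selection without a minimum signal condition under bounded sparse eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The splicing algorithm of Zhu, Wen, Zhu, Zhang, and Wang finds the best subset in polynomial time if the design is nearly isometric and every effect is strong. We study the same problem in the presence of weak effects. We assume sub-Gaussian errors, known constant bounds on the sparse eigenvalues, a reference model much smaller than the maximum model size, and growth conditions on the dimensions and the omitted signal. With high probability, a branching form of splicing then computes the exact minimizer of their information criterion in time $2^{O(w)}$ times a polynomial. Here $w$ is a weighted count of the variables that belong neither clearly inside nor clearly outside the reference model. The time is polynomial when $w=O(\log p)$, where $p$ is the number of variables, even if all $p$ coefficients are nonzero. Under the randomized exponential time hypothesis, the exponent cannot be reduced to $o(w)$, and the window that defines $w$ cannot be narrowed at either end.

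best-subset selection | splicing | weak effects | computational complexity

> **Significance.** When some effects are weak, the best subset need not be the true model, so a support recovery theorem no longer tells us how to compute it. For sparse reference models and designs with bounded sparse eigenvalues, we show that the exponential part of the cost is due only to the borderline variables. A matching lower bound holds under a standard complexity hypothesis.

Consider the linear model

$$y=X\beta^*+\epsilon, \tag{1}$$

where $X\in\mathbb R^{n\times p}$ has columns of norm $\sqrt n$. Let $L(x)=\|y-Xx\|^2/n$, and let $L_A$ be the minimum of $L$ over vectors supported on $A$. Given a maximum model size $S\le p$, the best subset under the special information criterion (SIC) of Zhu et al. (1) solves

$$\min_{|A|\le S}\ \mathrm{SIC}(A)=n\log L_A+|A|\,\Gamma,\qquad \Gamma=\log p\,\log\log n. \tag{2}$$

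Subset selection is NP-hard in general (2). Nevertheless, theorems 2 and 4 of ref. 1 show that adaptive best-subset selection (ABESS) finds the true support in polynomial time with high probability. Two assumptions are central. Their condition 3 keeps the sparse eigenvalues near one; a restricted isometry constant of 0.1877 suffices. Their condition 6 requires every nonzero coefficient to satisfy $\beta_j^{*2}\gg S\Gamma/n$. The authors leave selection with many weak effects as an open problem.

For support recovery, both assumptions can be relaxed. Concave penalties (3–5) and forward–backward selection (6) allow any bounded sparse condition number, at a sufficiently high order, and need only $\beta_j^{*2}\gtrsim\log p/n$. Hard thresholding reaches this signal level under restricted isometry (7, 8), and splicing has been analyzed under weaker design conditions (9). Recovery by the best subset itself is studied in refs. 10 and 11, and ref. 11 combines screening with exhaustive search under a margin condition. These recovery results require the selected effects to be separated from zero. Without separation, one obtains bounds on estimation or selection error, but not the solution of Eq. 2.

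For exact optimization, there are conditions under which a stepwise method or a relaxation is exact (12–14), and there are polynomial algorithms for designs with special sparsity patterns (15). Closest to our work, Carlsson, Gerosa, and Olsson (13) certify a sparse stationary point as globally optimal when no variable falls in a window around the threshold. Branch-and-bound solvers (16, 17) need no such condition, but they do not come with polynomial time bounds.

Even knowing the true support does not solve Eq. 2. Take $k$ orthogonal effects, each of half the size needed for selection, and a null variable with correlation $\delta/\sqrt k$ with each of them. For large $k$, the null variable improves the criterion, while no subset of the true variables does. If an estimate is known to be within $O(w)$ variables of the optimum, direct enumeration costs $p^{O(w)}$, which is polynomial only for bounded $w$.

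We make three contributions. First, we reduce this cost to $2^{O(w)}$ times a polynomial, for a sparse reference model with borderline weight $w$ and any known constant bounds on the sparse eigenvalues (Theorem 1). To our knowledge, this is the first polynomial-time guarantee for the exact best subset on this class of designs that admits a diverging number of effects at the selection threshold. Second, we remove conditions 3 and 6 from the main theorem of ref. 1, for our algorithm and a reference model of size $o(S)$. The conclusion becomes global optimality with $O(w)$ selection errors (Theorem 2). Third, under standard complexity hypotheses, we show that the order of the exponent and both ends of the window are optimal (Theorem 3).

Throughout, $G=X^\top X/n$, the norm $\|\cdot\|$ is Euclidean, and $\triangle$ denotes symmetric difference. The least-squares fit on $A$ is $b^A\in\mathbb R^p$, and $d^A=X^\top(y-Xb^A)/n$. Thus $d^A$ vanishes on $A$, and

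$$L(b^A+h)=L_A-2\langle d^A,h\rangle+h^\top Gh. \tag{3}$$

We write $X\sim\mathrm{SRC}\{2S,m,M\}$ if every principal submatrix of $G$ of order at most $2S$ has its spectrum in $[m,M]$. Running times of our algorithm count arithmetic operations, comparisons, and evaluations of square roots and logarithms.

## Method

**Borderline Variables.** The backward and forward sacrifices of ref. 1 are proportional to $(b_j^A)^2$ and $(d_j^A)^2$. Fix a scale $\lambda>0$ and a level $c\in(0,1)$. We call variable $j$ *$c$-borderline at $A$* if

$$j\in A\ \text{ and }\ (b_j^A)^2<\lambda^2/c,\qquad\text{or}\qquad j\notin A\ \text{ and }\ (d_j^A)^2>c\lambda^2 .$$

The *borderline weight* of $A$ is

$$W_c(A,\lambda)=\#\{j\in A:(b_j^A)^2<\lambda^2/c\}+\sum_{j\notin A:\ (d_j^A)^2>c\lambda^2}\frac{(d_j^A)^2}{\lambda^2}. \tag{4}$$

There are at most $W_c/c$ borderline variables, and $W_c$ is nonincreasing in $c$.

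The algorithm takes constants $0<c_0<m\le1\le M$. Put

$$c_i=c_0+\frac{i(m-c_0)}5\quad(i=1,\dots,4),\qquad t=\frac{m-c_1}2 .$$

**Initial Set.** We first seek a set of small borderline weight. Define

$$P(u)=\lambda^2-(\lambda-\sqrt{c_1}\,|u|)_+^2,\qquad \Psi(x)=L(x)+\sum_jP(x_j)+t^2\lambda^2\|x\|_0 .$$

The function $P$ is the minimax concave penalty (3). The last term of $\Psi$ keeps the iterates sparse. Along one coordinate, $\Psi$ is piecewise quadratic and can be minimized in closed form.

> **Algorithm 1: Start.**
> 1. Let $A$ contain the $s_0=\lfloor t^2S/5\rfloor$ variables most correlated with $y$. Exchange the active variable with the smallest $|b_j^A|$ for the inactive variable with the largest $|d_j^A|$, as long as this lowers $L_A$ by more than $L_A/n^2$. Then set $\lambda^2=\Gamma L_A/n$.
> 2. Set $x=b^A$. While changing one coordinate can lower $\Psi$ by more than $\lambda^2/S$, make such a change.
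> 3. Output $\lambda$ and $A_0=\{j:|x_j|\ge\lambda/2\}$.

Our analysis of step 1 follows that of oversized local search (18, 19). Our analysis of step 2 adapts the weak convexity argument of Loh and Wainwright (20).

**Branched Splicing.** Ordinary splicing commits to one exchange. We instead try every way of moving the currently borderline variables, refit, and never move those variables again on the same branch. The set $Q$ holds the variables already decided, and a budget $q$ limits its size.

> **Algorithm 2: Branch$(A,Q)$.**
> 1. Record $A$. Let $D$ be the set of variables outside $Q$ that are $c_3$-borderline at $A$.
> 2. If $D=\varnothing$ or $|Q\cup D|>q$, return.
> 3. For every $R\subseteq D$ with $|A\triangle R|\le S$, call Branch$(A\triangle R,\,Q\cup D)$.

> **Algorithm 3: Exact selection.**
> 1. Compute $(\lambda,A_0)$ by Algorithm 1.
> 2. Set $q=\lceil C_1W_{c_2}(A_0,\lambda)\rceil$, with $C_1$ from Lemma 1, and call Branch$(A_0,\varnothing)$.
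> 3. Output a recorded set with the smallest SIC.

By induction on $q-|Q|$, the search makes at most $2^{q+1}-1$ calls. Search trees for random integer programs have also been bounded by counting nearly tied variables (21). The difficulty here is that each refit can create new borderline variables anywhere among the $p$ columns.

## Theoretical Results

**Conditions.** We do not require $\beta^*$ to be sparse. Let $B$ be a nonrandom reference set, which the algorithm does not know. Let $\bar b$ and $\bar d$ be the vectors $b^B$ and $d^B$ computed with $X\beta^*$ in place of $y$. With $\sigma^2$ the error variance, set

$$\sigma_B^2=\sigma^2+\|X(\beta^*-\bar b)\|^2/n,\qquad \bar\lambda^2=\sigma_B^2\,\Gamma/n .$$

For a fixed level $c$, let $w^*$ be the weight in Eq. 4 computed from $\bar b$, $\bar d$, and $\bar\lambda$. The statistical results use the following conditions as $n\to\infty$.

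1. The errors are independent draws from a fixed sub-Gaussian law with mean zero and variance $\sigma^2>0$.
2. $X\sim\mathrm{SRC}\{2S,m,M\}$ for constants $0<m\le1\le M<\infty$.
3. $|B|+w^*+1=o(S)$, $\ |B|\Gamma=o(n)$, and $S\log p=o(n)$.
4. $\max_{|J|\le S}\|\bar d_J\|^2=o(\sigma_B^2)$.

*Remark 1:* Condition 2 does not restrict the ratio $M/m$. If $B$ is the true support, of size $s^*$, then condition 3 amounts to condition 7 of ref. 1 together with $s^*+1=o(S)$. The latter follows from their condition 7 when $s^*\ge1$ and $S$ takes their recommended value $\lfloor n/\Gamma\rfloor$. We do not cover the case where $s^*$ is comparable to $S$.

*Remark 2:* Condition 4 says that no $S$ omitted variables explain a fixed fraction of the residual variance. It holds if $B$ contains the true support. It also follows from condition 3 if $S\Gamma=o(n)$, because $\|\bar d_J\|^2\le(S+w^*)\bar\lambda^2$.

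**Computational Theory.** The next two results are deterministic. The lemma says that the branch leading to the optimum decides only a constant multiple of the initial borderline weight.

**Lemma 1.** *There are $C_1,\eta_1>0$, depending only on $(c_0,m,M)$, with the following property. Let $X\sim\mathrm{SRC}\{2S,m,M\}$. Let $\hat A$ minimize $L_A+\lambda_*^2|A|$ over $|A|\le S$, where $c_4/m\le\lambda_*^2/\lambda^2\le m/c_4$. Let $A_0$ be any set such that $W=W_{c_2}(A_0,\lambda)$ satisfies $|A_0|+W\le\eta_1S$. Then $|\hat A\triangle A_0|\le C_1W$, and Branch$(A_0,\varnothing)$ records $\hat A$ whenever $q\ge C_1W$.*

**Theorem 1.** *There are $C,\eta>0$, depending only on $(c_0,m,M)$, with the following property. Let $X\sim\mathrm{SRC}\{2S,m,M\}$, let $\Gamma\ge1$, and let $y\in\mathbb R^n$. Suppose that some set $B$ with $L_B>0$ satisfies*

$$|B|+w+1\le\eta S,\qquad |B|\Gamma\le\eta n,\qquad \max_{|J|\le S}\|d_J^B\|^2\le\eta L_B, \tag{5}$$

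*where $w=W_{c_0}(B,\lambda_B)$ and $\lambda_B^2=\Gamma L_B/n$. Then Algorithm 3 outputs a global minimizer of Eq. 2, and every global minimizer $\hat A$ satisfies $|\hat A\triangle B|\le Cw$. The running time is*

$$O\left((np+nS^2)\Big\{2^{Cw}+n^2\log\frac{2\|y\|^2}{nL_B}\Big\}\right). \tag{6}$$

The dependence on $\|y\|^2$ is logarithmic, whereas it is linear in theorem 2 of ref. 1. Below, "poly" denotes a fixed polynomial in $n$, $p$, and $\log(2+\|y\|)$.

**Statistical Theory.**

**Theorem 2 (Exact Selection with Weak Effects).** *Let $c<c_0<m$, and suppose that conditions 1–4 hold. For every $\alpha>0$ and all sufficiently large $n$, the following hold with probability at least $1-p^{-\alpha}$:*

1. *the output $\hat A$ of Algorithm 3 is a global minimizer of Eq. 2;*
2. *$|\hat A\triangle B|\le Cw^*$;*
3. *the running time is at most $2^{Cw^*}\mathrm{poly}$.*

*The constant $C$ depends only on $(c_0,m,M)$.*

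Taking $B$ to be the true support $A^*$ gives $\bar b=\beta^*$ and $\bar d=0$. This yields the following statement in the setting of ref. 1.

**Corollary 1 (Sparse Models).** *Let $c<c_0<m$. Suppose that conditions 1 and 2 hold, $s^*+1=o(S)$, $s^*\Gamma=o(n)$, and $S\log p=o(n)$. Then the conclusions of Theorem 2 hold with $B=A^*$ and*

$$w^*=\#\Big\{j:\ 0<\beta_j^{*2}<\frac{\sigma^2\log p\,\log\log n}{c\,n}\Big\}.$$

Condition 6 of ref. 1 forces $w^*=0$, and then $\hat A=A^*$, as in their theorem 4. Recovery in that case is also available by other methods (3–6). The new range is $w^*>0$. The time remains polynomial when $O(\log p)$ of the nonzero coefficients have arbitrary sizes. In particular, if $s^*=O(\log p)$, no lower bound on any coefficient is needed.

For Gaussian designs, effects below the threshold do not enter the exponent, however many there are.

**Corollary 2 (Dense Weak Effects).** *Let $X$ have independent standard normal entries, independent of errors satisfying condition 1, and normalize its columns before running the algorithm. Fix $\delta\in(0,1)$. Suppose that $|B|+1=o(S)$, $S\Gamma=o(n)$, and*

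$$|\beta_j^*|\le(1-\delta)\lambda_0\quad\text{for all }j\notin B,\qquad\text{where }\ \lambda_0^2=(\sigma^2+\|\beta^*_{B^c}\|^2)\,\Gamma/n .$$

*For suitable $(c_0,m,M)$ depending only on $\delta$, the three conclusions of Theorem 2 hold with probability tending to one, with $w^*$ replaced by $\#\{j\in B:|\beta_j^*|<(1+\delta)\lambda_0\}$.*

**Lower Bounds.** The randomized exponential time hypothesis (ETH) states that no randomized algorithm decides 3-SAT on $N$ variables in time $2^{o(N)}$ (22). Its gap version, Gap-ETH, states the same for distinguishing satisfiable formulas with $O(N)$ clauses from those in which every assignment violates some fixed fraction of the clauses (23). An algorithm *succeeds* on a class of models if, for large $n$, it outputs a minimizer of Eq. 2 with probability at least $2/3$ on each of them.

**Theorem 3 (Optimality).** *Fix $0<m<1<M$, and consider the models that satisfy conditions 1–4 with $p=\lfloor n/2\rfloor$ and $S=\lfloor\sqrt n\rfloor$.*

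1. *Let $c<m$. Under ETH, no algorithm succeeds in time $2^{o(w^*)}\mathrm{poly}$. Moreover, let $f$ be nondecreasing and computable in time polynomial in $n$, with $f(n)/\log n\to\infty$. Then no polynomial-time algorithm succeeds on the models with $w^*\le f(n)$.*
2. *Under Gap-ETH, both statements remain true for the sparse models of Corollary 1.*
3. *Let $m<c<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm succeeds on the models with $w^*=0$. This remains true if $c$ is used in only one of the two terms of Eq. 4 and any fixed level below $m$ is used in the other.*

## Summary

For sparse reference models and designs with bounded sparse eigenvalues, the exact SIC minimizer can be computed in time $2^{O(w^*)}\mathrm{poly}$ under conditions 1–4. Under ETH, the worst-case boundary of polynomial solvability is therefore $w^*\asymp\log p$. The relevant window runs from $\sqrt m\,\bar\lambda$ for omitted variables to $\bar\lambda/\sqrt m$ for included ones.

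These guarantees concern Algorithm 3 rather than ABESS itself. The algorithm needs valid bounds $m$ and $M$, but it does not need $B$, $w^*$, or $\sigma$. The constants have not been optimized, and we make no claim about practical speed.

## Appendix: Proofs

In the proofs of the upper bounds, $C$ denotes positive constants that depend only on $(c_0,m,M)$ and may change from line to line.

**Lemma 2.** *Let $X\sim\mathrm{SRC}\{2S,m,M\}$ and $|A|,|A'|,|J|\le S$. Then*

- *(a) $L_A\ge L_{A'}-\|d^{A'}_{A\setminus A'}\|^2/m$;*
- *(b) $\|b^A-b^{A'}\|\le C\big(\|b^{A'}_{A'\setminus A}\|+\|d^{A'}_{A\setminus A'}\|\big)$;*
- *(c) $\|(d^A-d^{A'})_J\|\le M\|b^A-b^{A'}\|$.*

*Proof.* Let $h=b^A-b^{A'}$. Eq. 3 gives
$$L_A-L_{A'}\ge m\|h\|^2-2\|d^{A'}_{A\setminus A'}\|\,\|h\|,$$
which implies (a). Setting the coordinates of $b^{A'}$ outside $A$ to zero gives $L_A-L_{A'}\le M\|b^{A'}_{A'\setminus A}\|^2$. The two inequalities imply (b). Finally, $(d^A-d^{A'})_J=-X_J^\top Xh/n$, which gives (c). ∎

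### Proof of Lemma 1

Write $\hat b=b^{\hat A}$. Deleting $j\in\hat A$ raises the loss by at most $\hat b_j^2$, so optimality gives $\hat b_j^2\ge\lambda_*^2$.

For $|A|\le S$, put $T=\hat A\setminus A$ and $F=A\setminus\hat A$, and define
$$\Phi(A)=\|\hat b_T\|^2+\lambda^2|F| .$$
Then $\lambda^2|A\triangle\hat A|\le C\Phi(A)$. Let $E$ be the set of $c_3$-borderline variables at $A$. Let $A^+$ be obtained from $A$ by adding $T\cap E$ and deleting $F\cap E$.

*Step 1: A consequence of global optimality.* Comparing $\hat A$ with $A$ and using Eq. 3, we get
$$0\ge\sum_{j\in T}\big(m\hat b_j^2-2d_j^A\hat b_j+\lambda_*^2\big)+\sum_{j\in F}\big(m(b_j^A)^2-\lambda_*^2\big).$$
For $j\in T\setminus E$, we have $|d_j^A|\le\sqrt{c_3/c_4}\,\sqrt m\,\lambda_*$, so the summand is at least $(1-\sqrt{c_3/c_4})\,m\hat b_j^2$. For $j\in F\setminus E$, the summand is at least $m(1/c_3-1/c_4)\lambda^2$. Hence

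$$C^{-1}\Phi(A^+)\le\sum_{j\in T\cap E}\big(2|d_j^A||\hat b_j|-m\hat b_j^2\big)+\lambda_*^2|F\cap E| . \tag{7}$$

*Step 2: The initial distance.* Apply Eq. 7 to $A_0$ and use $2|d_j||\hat b_j|\le m\hat b_j^2/2+2d_j^2/m$. Every variable in $E$ is $c_2$-borderline, so
$$\Phi(A_0^+)+\|\hat b_{T\cap E}\|^2\le C\lambda^2W,\qquad |F\cap E|\le W .$$
Therefore

$$\Phi(A_0)\le C\lambda^2W,\qquad |\hat A\triangle A_0|\le CW. \tag{8}$$

For small $\eta_1$, it follows that $|A_0\cup\hat A|<S$. Adding a variable $j$ to $\hat A$ is thus feasible, and it lowers the loss by at least $(d_j^{\hat A})^2$. Consequently $\|d^{\hat A}\|_\infty\le\lambda_*$. Lemma 2 now gives, for $|A|,|J|\le S$,

$$\|b^A-\hat b\|+\|(d^A-d^{\hat A})_J\|\le C\sqrt{\Phi(A)} . \tag{9}$$

*Step 3: Contraction.* Let
$$\Delta=\Phi(A)-\Phi(A^+)=\|\hat b_{T\cap E}\|^2+\lambda^2|F\cap E| .$$
Because $d^{\hat A}$ vanishes on $T$, Eq. 9 gives $\|d_T^A\|\le C\sqrt{\Phi(A)}$. By Eq. 7, the Cauchy–Schwarz inequality, and $\Delta\le\Phi(A)$,
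$$\Phi(A)=\Phi(A^+)+\Delta\le C\sqrt{\Phi(A)\Delta}.$$
Thus $\Phi(A^+)\le\vartheta\,\Phi(A)$ for a constant $\vartheta<1$.

Define $A_{r+1}=A_r^+$. These sets lie in $A_0\cup\hat A$, and $\Phi(A_r)\le C\vartheta^r\lambda^2W$. The sequence reaches $\hat A$ after finitely many steps; let $r_0$ be the first index at which it does.

Ignoring the budget, this sequence is a branch of Algorithm 2, obtained by choosing $R=D\cap(A_r\triangle\hat A)$ at each call. Indeed, every decided variable then agrees with $\hat A$, so no element of $A_r\triangle\hat A$ is in $Q$. For $r<r_0$, the contraction gives $A_{r+1}\ne A_r$, so $D\ne\varnothing$.

*Step 4: Counting decisions.* At most $W/c_2$ of the variables decided before $\hat A$ is reached are $c_2$-borderline at $A_0$. Let $j$ be any other such variable, and suppose it is decided at $A_r$. Its membership has not changed before that call, so
$$|b_j^{A_r}-b_j^{A_0}|\ge(c_2^{-1/2}-c_3^{-1/2})\lambda\quad\text{or}\quad|d_j^{A_r}-d_j^{A_0}|\ge(c_3^{1/2}-c_2^{1/2})\lambda .$$
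In both cases,
$$\sum_{i=0}^{r_0}\big(|b_j^{A_i}-\hat b_j|+|d_j^{A_i}-d_j^{\hat A}|\big)\ge\lambda/C .$$
Let $J$ be any set of at most $S$ such variables. The triangle inequality in $\mathbb R^J$ and Eq. 9 give
$$\lambda\sqrt{|J|}\le C\sum_{i\ge0}\sqrt{\Phi(A_i)}\le C\lambda\sqrt W .$$
So $|J|\le CW$, which is less than $S$ for small $\eta_1$. There are therefore fewer than $S$ such variables, and the bound applies to all of them together.

The branch decides at most $C_1W$ variables in total, for a suitable $C_1$ that also covers Eq. 8. The budget never cuts it off, and $\hat A$ is recorded. ∎

### Proof of Theorem 1

Write $b=b^B$ and $z=d^B$. We take $\eta$ sufficiently small throughout. Note that $1/\eta\le S\le n$, since any $S$ columns are linearly independent. By Lemma 2(a) and Eq. 5,

$$L_A\ge(1-\eta/m)L_B\qquad\text{whenever }|A|\le S. \tag{10}$$

*Step 1: The scale.* By Eq. 10, step 1 of Algorithm 1 makes at most $n^2\log\{2\|y\|^2/(nL_B)\}$ exchanges. Let $A$ be its final set, and put $u=\min_{j\in A}|b_j^A|$ and $v=\|d^A\|_\infty$.

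Set the smallest active coefficient to zero, and give the best inactive variable $i$ the coefficient $d_i^A/2$. Every $2\times2$ principal submatrix of $G$ has norm at most 2, so Eq. 3 shows that the loss falls by at least $v^2/2-2u^2$. The stopping rule therefore gives $v^2/2-2u^2\le L_A/n^2$.

Since $s_0\ge(1+4/m^2)|B|$, another use of Eq. 3 gives

$$L_A-L_B\le\frac{|B|v^2}{m}-m(s_0-|B|)u^2\le\frac{2|B|}m\Big(\frac{v^2}2-2u^2\Big)\le\frac{L_A}n\le\lambda^2. \tag{11}$$

Eqs. 10 and 11 imply $\lambda^2/\lambda_B^2=1+O(\eta)$. As $c_1>c_0$, we conclude that
$$W_1:=W_{c_1}(B,\lambda)\le2w .$$

*Step 2: The coordinate iterates stay sparse.* For any $x$, with $h=x-b$, we claim that

$$\sum_j\{P(b_j)-P(x_j)+2z_jx_j\}\le c_1\|h\|^2+\lambda^2W_1/c_1. \tag{12}$$

There are four cases, according to membership in $B$ and to whether $j$ is $c_1$-borderline at $B$.

- If $j\in B$ is not borderline, the summand equals $(\lambda-\sqrt{c_1}|x_j|)_+^2\le c_1h_j^2$.
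- If $j\in B$ is borderline, the summand is at most $\lambda^2$.
- If $j\notin B$ is not borderline, then $2z_jx_j\le2\sqrt{c_1}\lambda|x_j|\le P(x_j)+c_1x_j^2$.
- If $j\notin B$ is borderline, then $2z_jx_j\le c_1x_j^2+z_j^2/c_1$.

Summing proves Eq. 12. Together with Eq. 3, it shows that
$$\Psi(x)\ge L_B+\lambda^2\big(t^2\|x\|_0-W_1/c_1\big)\qquad\text{if }\|x\|_0\le S .$$
By Eq. 11, the initial value of $\Psi$ is at most $L_B+(2s_0+1)\lambda^2$. Hence every iterate with at most $S$ nonzero entries in fact satisfies
$$\|x\|_0\le(2s_0+1+W_1/c_1)/t^2\le S/2 .$$
One change adds at most one nonzero entry, so this bound holds for all iterates by induction. The total decrease of $\Psi$ is at most $S\lambda^2$. There are thus at most $S^2$ changes.

*Step 3: The last iterate is close to $b$.* Let $x$ be the last iterate, and let $U=\mathrm{supp}(x)\cup B$, so $|U|\le S$. For each $j\in U$ separately, consider replacing $x_j$ by $x_j-th_j$. By the stopping rule, this changes $\Psi$ by at least $-\lambda^2/S$. We bound the three parts of the change from above.

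- The loss changes by $2t(z-Gh)_jh_j+t^2h_j^2$.
- The function $P(u)+c_1u^2$ is convex. Hence the penalty changes by at most $t\{P(b_j)-P(x_j)\}+c_1th_j^2$.
- The last term of $\Psi$ increases only if $x_j=0\ne b_j$, and then by $t^2\lambda^2$. In that case, either $j$ is borderline at $B$ or $\lambda^2\le h_j^2$.

Sum over $U$, and use $\langle z,h\rangle=\langle z,x\rangle$ and Eq. 12. We obtain
$$-\lambda^2\le-2t(m-c_1-t)\|h\|^2+(t/c_1+t^2)\lambda^2W_1 .$$
Since $m-c_1-t=t$, this gives $\|h\|^2\le C\lambda^2(w+1)$.

*Step 4: The weight of $A_0$.* Every $j\in A_0\setminus B$ has $|h_j|\ge\lambda/2$, so $|A_0\setminus B|\le C(w+1)$. It follows that
$$\|z_{A_0\setminus B}\|^2\le\lambda^2(|A_0\setminus B|+W_1)\le C\lambda^2(w+1).$$
Every $j\in B\setminus A_0$ either is borderline at $B$, so that $b_j^2<\lambda^2/c_1$, or satisfies $|h_j|\ge|b_j|/2$. Hence $\|b_{B\setminus A_0}\|^2\le C\lambda^2(w+1)$. Lemma 2(b) gives

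$$\|b^{A_0}-b\|^2\le C\lambda^2(w+1). \tag{13}$$

An active $c_2$-borderline variable at $A_0$ lies outside $B$, or is $c_1$-borderline at $B$, or satisfies $|b_j^{A_0}-b_j|\ge\lambda/C$. There are at most $C(w+1)$ such variables.

Now let $j$ be an inactive $c_2$-borderline variable at $A_0$, and put $e=d^{A_0}-z$. If $z_j^2\le c_1\lambda^2$, then $|d_j^{A_0}|\le C|e_j|$. Otherwise, $z_j^2/\lambda^2$ is counted in $W_1$, and $(d_j^{A_0})^2\le2z_j^2+2e_j^2$. For any set $J$ of at most $S$ such variables, Lemma 2(c) and Eq. 13 give
$$c_2\lambda^2|J|\le\|d_J^{A_0}\|^2\le C\lambda^2(w+1).$$
This forces $|J|<S$, so the bound applies to all these variables together. We have shown that

$$W_{c_2}(A_0,\lambda)\le C(w+1),\qquad |A_0|\le|B|+C(w+1). \tag{14}$$

*Step 5: From SIC to a linear penalty.* Let $\hat A$ be any minimizer of Eq. 2, and set $\lambda_*^2=\Gamma L_{\hat A}/n$. For $|A|\le S$, the inequality $\log u\le u-1$ gives
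$$0\le\mathrm{SIC}(A)-\mathrm{SIC}(\hat A)\le\frac n{L_{\hat A}}\Big\{L_A-L_{\hat A}+\lambda_*^2(|A|-|\hat A|)\Big\}.$$
So $\hat A$ minimizes $L_A+\lambda_*^2|A|$.

Comparison with $B$ gives $L_{\hat A}\le e^{|B|\Gamma/n}L_B\le e^\eta L_B$. With Eq. 10 and Step 1, this yields $\lambda_*^2/\lambda^2=1+O(\eta)$. By Eqs. 5 and 14, Lemma 1 applies to $A_0$. Thus $\hat A$ is recorded, and the output is a global minimizer. Applying Lemma 1 to $B$ in place of $A_0$ gives $|\hat A\triangle B|\le C_1W_1\le2C_1w$.

Each exchange, coordinate change, or call of Algorithm 2 costs $O(np+nS^2)$ operations. Since $q\le C(w+1)$ and $S\le n$, Eq. 6 follows. ∎

### Proof of Theorem 2

Let $\Pi$ be the projection onto the span of $X_B$, and put $r=X(\beta^*-\bar b)$. Each coordinate of $b^B-\bar b$ and of $d^B-\bar d$ is a linear form in $\epsilon$ whose coefficient vector has norm at most $(mn)^{-1/2}$.

We use the sub-Gaussian tail bound and Bernstein's inequality (24). Since $p\ge S\to\infty$ and $\log p=o(n)$, with probability at least $1-p^{-\alpha}$ each of
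$$\|b^B-\bar b\|_\infty,\qquad\|d^B-\bar d\|_\infty,\qquad\frac{|\langle r,\epsilon\rangle|}{n\sigma_B},\qquad\Big|\frac{\|\epsilon\|^2}n-\sigma^2\Big|$$
is $O(\sqrt{\log p/n})$. The implied constant depends on $\alpha$, $m$, and the error law.

On this event, $\|\Pi\epsilon\|^2/n\le M\|b^B-\bar b\|^2=o(1)$. Therefore
$$L_B=\big(\|r\|^2+2\langle r,\epsilon\rangle+\|\epsilon\|^2-\|\Pi\epsilon\|^2\big)/n=(1+o(1))\,\sigma_B^2,$$
and $\lambda_B/\bar\lambda\to1$.

The factor $\log\log n$ in $\Gamma$ makes the coordinate errors $o(\bar\lambda)$. As $c<c_0$, every $c_0$-borderline variable at $B$ is counted in $w^*$ for large $n$, and $w\le2w^*$. Also,
$$\max_{|J|\le S}\|d_J^B\|^2\le2\max_{|J|\le S}\|\bar d_J\|^2+O(S\log p/n)=o(L_B).$$
Hence Eq. 5 holds for large $n$, and Theorem 1 gives all three conclusions. ∎

### Proof of Corollary 2

Choose $(1+\delta)^{-2}<c<c_0<m<1$ and $M=2$. All statements below hold with probability tending to one.

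Since $S\log p=o(n)$, every $n\times k$ submatrix of $X/\sqrt n$ with $k\le 2S$ has singular values $1+o(1)$, uniformly (24). Condition 2 follows. Normalizing the columns multiplies the coordinates of $\bar b$ and $\bar d$ by $1+o(1)$, so we may work with the original columns.

Let $\nu=\|\beta^*_{B^c}\|$ and $v=X_{B^c}\beta^*_{B^c}$. The vector $v$ has law $N(0,\nu^2I)$ and is independent of $X_B$. Conditionally on $X_B$, we have the following.

- For $j\in B$, the difference $\bar b_j-\beta_j^*$ is centered normal with variance $O(\nu^2/n)$.
- The quantity $\|(I-\Pi)v\|^2$ has law $\nu^2\chi^2_{n-|B|}$.
- For $j\notin B$, the quantity $n\bar d_j=X_j^\top(I-\Pi)v$ is a sum of $n-|B|$ independent products of centered normal pairs with variances $1$ and $\nu^2$ and covariance $\beta_j^*$.

Bernstein's inequality and a union bound give $\bar\lambda/\lambda_0\to1$ and, uniformly,
$$\bar b_j=\beta_j^*+o(\lambda_0)\quad(j\in B),\qquad\bar d_j=\beta_j^*+o(\lambda_0)\quad(j\notin B).$$
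Because $c>(1+\delta)^{-2}>(1-\delta)^2$, only variables $j\in B$ with $|\beta_j^*|<(1+\delta)\lambda_0$ contribute to $w^*$. Condition 3 follows, and condition 4 holds by Remark 2. Apply Theorem 2 conditionally on $X$. ∎

### Proof of Theorem 3

We use three known facts about graphs with $N$ vertices and maximum degree at most a suitable constant $\Delta_0$. Finding a maximum independent set is NP-hard. Under ETH, it cannot be done in time $2^{o(N)}$ (22, 25). Under Gap-ETH, a $(1-o(1))$-approximation cannot be found in that time, by the linear-size gap-preserving reductions of ref. 26.

*Step 1: The design.* Take such a graph, with adjacency matrix $Z$ and independence number $\alpha_0$. Fix $a\in(m,1)$. Choose an integer $K\ge2$ so that $\rho=(1-a)/(K-1)<M-1$. Then choose positive constants $\gamma$ and $\kappa$ with
$$\gamma\Delta_0<\min(a-m,\,M-a),\qquad\gamma\le\frac{am}{2\Delta_0\sqrt K},\qquad\kappa\le\min\Big(\frac\rho a,\frac{\gamma a}{K^2}\Big).$$
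Assign a group of $K$ variables to each vertex. Give these $KN$ graph variables the Gram matrix
$$G_0=I_N\otimes\{(1+\rho)I_K-\rho\mathbf 1\mathbf 1^\top\}+\gamma Z\otimes\mathbf 1\mathbf 1^\top/K .$$
Its diagonal entries are one. Its eigenvalues are $1+\rho$ and those of $aI+\gamma Z$, all of which lie in $(m,M)$.

For any $n\ge N^4$, complete the design with $p-KN$ columns orthogonal to each other and to the graph columns. Let the errors be independent random signs.

Let $V\in\{1,n^2\}$, and put $\lambda^2=V\Gamma/n$ and $\theta=\lambda\sqrt{(1+\kappa)a}$. On the graph variables, take $\beta^*=\theta G_0^{-1}\mathbf 1$. Give each remaining variable the coefficient $\sqrt{(V-1)/(p-KN)}$.

If $B$ is the set of graph variables, then $\sigma_B^2=V$, $\bar\lambda=\lambda$, and $\|\bar d\|_\infty=o(\lambda)$. Conditions 1–4 hold with $w^*\le KN$. For $V=1$, the model is sparse with support $B$.

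*Step 2: The noiseless objective.* For a set $A$ of graph variables, define
$$\mathrm{cost}(A)=\lambda^2|A|-\theta^2\,\mathbf 1^\top\{(G_0)_{AA}\}^{-1}\mathbf 1 .$$
Let $U$ be the set of vertices whose groups lie entirely in $A$, and let $e(U)$ be the number of edges within $U$. We claim that

$$\mathrm{cost}(A)\ge-\kappa K\lambda^2\{|U|-e(U)\}, \tag{15}$$

with equality when $A$ is the union of the groups of an independent set.

To see this, consider the groups that meet $A$. Suppose group $i$ contributes $k_i\ge1$ variables, and put $a_i=1-(k_i-1)\rho\in[a,1]$. The normalized indicators of these intersections span an invariant subspace of $(G_0)_{AA}$. On it, the matrix is $\Lambda+\gamma H$, where
$$\Lambda=\mathrm{diag}(a_i),\qquad H_{ij}=Z_{ij}\sqrt{k_ik_j}/K .$$
The vector $\theta\mathbf 1$ lies in this subspace and has coordinates $v_i=\theta\sqrt{k_i}$. With $g=\Lambda^{-1}v$,
$$v^\top(\Lambda+\gamma H)^{-1}v=v^\top\Lambda^{-1}v-\gamma g^\top Hg+\gamma^2(Hg)^\top(\Lambda+\gamma H)^{-1}Hg .$$
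Since $\theta\le g_i\le\theta\sqrt K/a$, we have $0\le(Hg)_i\le(\Delta_0\sqrt K/a)g_i$. The last term is therefore at most $\gamma g^\top Hg/2$. Also, $g^\top Hg\ge2e(U)\theta^2/K$. Thus
$$\frac{\mathrm{cost}(A)}{\lambda^2}\ge\sum_ik_i\Big(1-\frac{(1+\kappa)a}{a_i}\Big)+\frac{\gamma a}K\,e(U).$$
A full group contributes $-\kappa K$ to the sum. A partial group contributes a nonnegative amount, because $a_i\ge a+\rho\ge(1+\kappa)a$. Since $\gamma a/K\ge\kappa K$, Eq. 15 follows. For full groups forming an independent set, $H=0$, which gives equality.

*Step 3: The SIC minimizer.* In this step, implied constants may depend on the constants chosen in Step 1. With probability tending to one,
$$\|X^\top\epsilon/n\|_\infty=O\big(\lambda/\sqrt{V\log\log n}\big),\qquad\|y\|^2/n=V\{1+O(\Gamma/\sqrt n)\}.$$
Every entry of $X^\top y/n$ is then $O(\lambda)$. Hence $L_A=V\{1+O(\Gamma/\sqrt n)\}$ uniformly over $|A|\le S$.

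As in Step 5 of the proof of Theorem 1, an SIC minimizer $\hat A$ minimizes $L_A+\lambda_*^2|A|$, where now $\lambda_*^2=\lambda^2\{1+O(\Gamma/\sqrt n)\}$. A variable outside the graph lowers the loss by only $o(\lambda^2)$, so $\hat A$ contains none of them.

For every set $A$ of graph variables,
$$L_A+\lambda_*^2|A|-\|y\|^2/n=\mathrm{cost}(A)+O(N\xi\lambda^2),\qquad\xi=\frac1{\sqrt{V\log\log n}}+\frac\Gamma{\sqrt n}.$$
All these sets are feasible, since $KN\le S$ for large $N$. Compare $\hat A$ with the groups of a maximum independent set. By Eq. 15, the full groups of $\hat A$ satisfy
$$|U|-e(U)\ge\alpha_0-O(N\xi).$$
Deleting one endpoint of each edge within $U$ leaves an independent set of at least this size.

If $V=n^2$, then $N\xi\to0$, so this independent set is maximum. If $V=1$, then $\xi\to0$, and it is a $(1-o(1))$-approximation because $\alpha_0\ge N/(\Delta_0+1)$.

The instance can be built in time polynomial in $n$. The spectral inequalities are strict, and SIC is unchanged by rescaling columns. Rounding $X$ and $\beta^*$ to a sufficiently large multiple of $\log n$ bits therefore preserves the conditions, and its effect is absorbed in the error terms above.

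*Step 4: Conclusions.* With $n=N^4$, an algorithm of running time $2^{o(w^*)}\mathrm{poly}$ would produce the independent set in time $2^{o(N)}$. For the statement about $f$, take the least $n\ge N^4$ with $f(n)\ge KN$. Then $\log n=o(N)$, so polynomial time in $n$ is again $2^{o(N)}$. The choice $V=n^2$ proves part 1, and the choice $V=1$ proves part 2.

For part 3, take $n=N^4$, $V=n^2$, and $a\in(m,c)$. A Neumann series shows that each graph coefficient equals $(\theta/a)\{1+O(\gamma)\}$. For sufficiently small $\gamma$ and $\kappa$, two reference sets are available.

- If $B$ is the set of graph variables, then $\bar b_j^2>\bar\lambda^2/c$ on $B$, and $\|\bar d\|_\infty=o(\bar\lambda)$.
- If $B=\varnothing$, then $\bar\lambda/\lambda\to1$, and $\|\bar d\|_\infty^2=(1+\kappa)a\lambda^2<c\bar\lambda^2$.

In the first case, $w^*=0$ when the first term of Eq. 4 uses level $c$, whatever fixed level the second term uses. In the second case, the same holds with the two terms interchanged. Conditions 1–4 hold in both cases. A polynomial-time algorithm would therefore find maximum independent sets in randomized polynomial time. ∎
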